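# Partial Conditional Mean Independence Has No Translation-Invariant Measure of Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based partial conditional mean dependence (pKCMD) of Tian and Zhang is meant to detect whether $X$ affects the mean of $Y$ given a control $Z$. We determine how far constructions of this kind can go. A measure has order $k$ if it depends only on the law of $(X,Z)$ and on the joint law of the responses and covariate differences, up to a common sign, of $k$ independent observations. With translation-invariant kernels, pKCMD has order two. We prove that no measure of finite order characterizes partial conditional mean independence over all laws, even for real variables. The least order is exactly three on the class where $(X,Z)$ has an exponential moment, and exactly four on the class where $Z$ is finite-dimensional with a bounded density. For independent Gaussian covariates, we also give an alternative that pKCMD ranks strictly below a null, for all bounded translation-invariant characteristic kernels.

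**Keywords:** Partial Conditional Mean Dependence, Translation-Invariant Kernel, Identifiability, Higher-Order Autocorrelation

## 1. Introduction

When a regression of $Y$ on $Z$ is already in hand, a further covariate $X$ is worth adding only if it changes the conditional mean. With $W=(X,Z)$, the hypothesis of interest is

$$H_0:\quad E(Y\mid W)=E(Y\mid Z)\quad\text{almost surely}.$$

The size of a departure is the share of the variance of $Y$ that $X$ explains in addition to $Z$,

$$R(Y\mid X;Z)=\frac{E\|E(Y\mid W)-E(Y\mid Z)\|^2}{E\|Y-EY\|^2}. \tag{1}$$

Tian and Zhang [1] proposed pKCMD to detect such departures in Hilbert spaces without fitting either regression. They left the best choice of kernel as an open question.

Without a control, the martingale difference divergence of [2] and the kernel measure of [3] vanish exactly under mean independence. Both are expectations over a pair of observations. To allow for a control, [4] introduced a projection of centered distances, which [5] and then [1] adapted to conditional means. As shown by examples in [4], zero partial distance correlation is not equivalent to conditional independence. Examples of this kind concern one formula. They leave open whether other kernels, a nonlinear adjustment, or expectations over more observations would succeed.

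On the testing side, [6] proved that a conditional independence test valid over all absolutely continuous nulls has no nontrivial power. See [7] for functional data and [8] for pointwise testability. The argument of [6] approximates an alternative by mixtures of nulls. Approximation does not rule out a measure that is discontinuous in the law, such as a limit over shrinking bandwidths. Indeed, [9]-[11] use such limits to obtain consistent tests under density and smoothness assumptions.

In this paper, we construct nulls and alternatives that agree exactly. For every $k$, there are two responses on one real-valued design that no translation-invariant expectation over $k$ observations can distinguish. The first is a function of $Z$, while the second has $R$ as close to one as we please. We also determine the number of observations needed on two regular classes. It is three under an exponential moment of $W$, and four under a bounded Lebesgue density of $Z$. With translation-invariant kernels, pKCMD relates the response to the covariates through only two.

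The constructions borrow several ideas. The equality of the difference laws of $A+G$ and $A-G$ underlies the theory of homometric sets [12]. The recovery of functions from triple correlations, and band-limited counterexamples to it, are studied in [13] [14]. Storing information in the digits of $Z$ comes from [6], and the mechanism that makes it readable under only one law is Kakutani's dichotomy [15]. The four-point upper bound adapts the density weighting of [9]-[11]. To our knowledge, the exact lower bounds and the resulting least orders are new.

Section 2 recalls pKCMD. Section 3 states the results for population measures and sample statistics. Section 4 gives the constructions, and Section 5 concludes. The proofs are in the **Appendix**.

## 2. Kernel-Based Partial Conditional Mean Dependence

Let $X$, $Y$ and $Z$ take values in nonzero separable Hilbert spaces, with $E\|Y\|^2<\infty$. We call the law of $W$ the *design*, and write $(X_i,Y_i,Z_i)$ for independent copies. For a bounded positive definite real kernel $K_W$, [3] defines

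$$\mathrm{KCMD}(Y\mid W)=E\big[\langle Y_1-EY,Y_2-EY\rangle K_W(W_1,W_2)\big].$$

**Lemma 1** ([3], Proposition 1). If $K_W$ is bounded and characteristic, then $\mathrm{KCMD}(Y\mid W)\ge0$, with equality if and only if $E(Y\mid W)=EY$ almost surely.

The Gaussian kernel is characteristic on every separable Hilbert space [16]. Given a second kernel $K_Z$, the measure of [1] is

$$\mathrm{pKCMD}(Y\mid X;Z)=\mathrm{KCMD}(Y\mid W)-\mathrm{KCMD}(Y\mid Z)\,\frac{\mathrm{HSIC}(Z,W)}{\mathrm{HSIC}(Z,Z)}. \tag{2}$$

Here HSIC is the Hilbert-Schmidt independence criterion, and the ratio is read as zero when its denominator vanishes. For given kernels, this ratio depends only on the design.

A kernel is *translation-invariant* if $K(w,w')=\kappa(w-w')$. By symmetry, $\kappa$ is then even. The Gaussian kernels used in [1] are of this type, as are all radial kernels and their products over blocks of coordinates.

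## 3. The Order of a Partial Dependence Measure

### 3.1. Population Measures

**Definition 1.** The *$k$-point law* of $(Y,W)$ is the joint law of

$$(Y_i)_{i\le k}\quad\text{and}\quad\big(\tau(W_i-W_j)\big)_{i,j\le k},$$

where $\tau$ is one independent fair sign. A measure is *of order $k$* if it takes the same value on any two laws with the same design and the same $k$-point law. It *characterizes* $H_0$ on a class of laws if, within that class, it vanishes exactly when $H_0$ holds.

No continuity is required. Thus a measure of order $k$ may combine infinitely many expectations and take limits of them.

By (2), pKCMD with translation-invariant kernels is of order two. This remains true if the kernels are selected using the design and the two-point law. Examples are the population median heuristic and maximization of (2) over a family of such kernels. The partial martingale difference divergence [5] is also of order two. So is the partial distance correlation [4], because in a distance covariance with $Y$ it suffices to center the distances of $Y$.

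Our main result is the following.

**Theorem 1.** For every $k\ge2$ and $0<\epsilon<1$, there exist $X\in\{-1,1\}$, a real variable $Z$, and a Borel function $g:\mathbb R\to\{-1,0,1\}$ of period one, such that the responses

$$Y^0=g(Z),\qquad Y^1=X-g(Z)$$

have the following properties.

a) $Y^0$ satisfies $H_0$, while $R(Y^1\mid X;Z)\ge1-\epsilon$.

b) $(X_i,Y^0_i,Z_i-Z_1)_{i\le k}$ and $(X_i,Y^1_i,Z_i-Z_1)_{i\le k}$ have the same law.

c) $E\exp(|Z|^\gamma)<\infty$ for every $0<\gamma<1$.

Consequently, no measure of finite order characterizes $H_0$ on all laws.

Since $Y^0$ is conditionally independent of $X$ given $Z$, the same conclusion holds for conditional independence. In particular, neither (1) nor the coefficient of [17] has finite order.

If a measure uses the differences of $Z$ only through their norms, a bounded control is enough. Replace $Z$ by $(\cos2\pi Z,\sin2\pi Z)$. Part a) persists because $g$ has period one, and the new distances are functions of the old differences.

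The bound $1-\epsilon$ cannot be replaced by $1$, even for $k=2$. If $R(Y^1\mid X;Z)=1$, then $\mathrm{KCMD}(Y^1\mid Z)=0$ for the Gaussian kernel. A null $Y^0$ with the same two-point law then has constant $E(Y^0\mid Z)$, and hence constant $E(Y^0\mid W)$. This forces $\mathrm{KCMD}(Y^1\mid W)=0$, a contradiction.

We next determine the least order on regular classes.

**Theorem 2.**

a) On the class of laws with $E\exp(s\|W\|)<\infty$ for some $s>0$, the least order of a measure that characterizes $H_0$ is three. The failure of order two occurs for finitely supported real variables, with $R$ arbitrarily close to one under the alternative.

b) On the class of laws for which $Z\in\mathbb R^q$ has a bounded Lebesgue density, the least order is four. The same holds on the class of laws with discrete $Z$.

Table 1 collects these results. Its first row follows from Lemma 1, since a measure of order one sees only the marginal laws of $Y$ and $W$. Its last row shows that the exponential moment in Theorem 2 a) cannot be weakened to stretched exponential moments.

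**Table 1.** Least order of a measure that characterizes $H_0$.

| Class of laws | Least order |
|---|---|
| $Z$ is constant | 2 |
| $W$ has an exponential moment | 3 |
| $Z$ is discrete, or has a bounded density on $\mathbb R^q$ | 4 |
| $E\exp(\lVert W\rVert^\gamma)<\infty$ for all $0<\gamma<1$ | $\infty$ |

The designs behind these lower bounds are specially constructed. For pKCMD itself, a failure common to all translation-invariant characteristic kernels already occurs on ordinary designs.

**Theorem 3.** Let $X$ and $Z$ be independent. Suppose that, for some $h\ne0$, the equal mixture of the laws of $X+h$ and $X-h$ has a density $L$ with respect to the law of $X$, with $EL^2(X)<\infty$. Let $g$ be real-valued with $Eg(Z)=0<Eg^2(Z)<\infty$. Let $X^*$ be a copy of $X$ independent of $W$, and put

$$Y^0=g(Z)L(X^*),\qquad Y^1=g(Z)L(X).$$

Then $Y^0$ satisfies $H_0$ and $R(Y^1\mid X;Z)=1-1/EL^2(X)$, but

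$$\mathrm{pKCMD}(Y^1\mid X;Z)<\mathrm{pKCMD}(Y^0\mid X;Z)$$

for every bounded $K_Z$ and every bounded, translation-invariant, characteristic $K_W$.

For $X\sim N(0,I_p)$, as in Examples 2 and 3 of [1], we have

$$L(x)=e^{-\|h\|^2/2}\cosh\langle h,x\rangle,\qquad R(Y^1\mid X;Z)=1-1/\cosh(\|h\|^2).$$

The theorem also covers Cauchy covariates, and Gaussian processes with $h$ in the Cameron-Martin space.

Translation invariance can be dropped if only finitely many fixed kernels are used. Some restriction is necessary, since countably many expectations determine the law.

**Theorem 4.** Let $h_1,\dots,h_r$ be bounded measurable functions of $k$ observations, and let $0<\epsilon<1$. There are two laws with $Z$ uniform on $[0,1]$ and $X=Y\in\{-1,1\}$ under which $Eh_1,\dots,Eh_r$ agree, such that one satisfies $H_0$ and the other has $R\ge1-\epsilon$.

This covers (2) with arbitrary fixed bounded kernels, and any version of it that projects on finitely many such kernels of $Z$.

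### 3.2. Sample Statistics

Call a statistic *shift-invariant* if it is unchanged when the same constant is added to every $Z_i$.

**Corollary 1.** The two laws of Theorem 1 have the following properties.

a) For $n\le k$, every shift-invariant test based on $n$ observations has the same rejection probability under both.

b) For any $n$, let $T_n$ be a finite sum of square-integrable shift-invariant terms, each involving at most $k/2$ observations. Then $T_n$ has the same mean and variance under both.

Part a) allows permutation calibration and bandwidths computed from the differences. In part b), the terms may change with $n$. Thus a shift-invariant U-statistic of bounded degree that tends to zero in mean square under every null also does so under alternatives with $R$ arbitrarily close to one.

The sample measure $\mathrm{pKCMD}_n$ replaces the four quantities in (2) by their unbiased U-statistics of degree four. When $X$ is independent of $(Y,Z)$, it is calibrated exactly by permuting the $X_i$.

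**Corollary 2.** In Theorem 3, fix the kernels and assume $\mathrm{HSIC}(Z,Z)>0$. Compare $\mathrm{pKCMD}_n$ with its values under a fixed number of uniform random permutations of $X_1,\dots,X_n$. For the response $Y^1$, the upper-tail $p$-value tends to one in probability. The power therefore tends to zero.

## 4. Examples

This section gives the constructions behind Theorems 1 and 2. In each, $Y^0$ satisfies $H_0$, $Y^1$ does not, and the design is common to both.

**Example 1** (equal two-point laws). Fix $m\ge3$. Let $J_1,\dots,J_m$ be independent and uniform on $\{1,\dots,2m^2\}$, and let $S$ be an independent fair sign. Put $B_i=(-1)^{J_i}$ and $V_i=((m+1)^{J_i},B_i)\in\mathbb R^2$. Define

$$A=S\{V_1+(0,m+1)\},\qquad G=V_2+\dots+V_m,\qquad (X,Z)=A+G,$$

$$Y^0=B_1I(S=1),\qquad Y^1=B_1I(S=-1).$$

When $V_1$ is added, it is exchangeable with the other summands. When it is subtracted, it can usually be read from $X$. We will show that $R(Y^1\mid X;Z)\ge1-2/m$.

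The other two examples use a distribution on the integers for which differences carry no information about position modulo $N$. For an $N$-periodic function $F$, write $\operatorname{av}F=N^{-1}\sum_{d=1}^NF(d)$.

**Lemma 2.** For all $k,N\ge2$, there is a probability mass function $w$ on $\mathbb Z$ such that

$$\sum_dF(d)\prod_{i=1}^lw(d+t_i)=(\operatorname{av}F)\sum_d\prod_{i=1}^lw(d+t_i) \tag{3}$$

for all $1\le l\le k$, all integers $t_i$ and all $N$-periodic $F$. Moreover, $\sum_dw(d)\exp(t|d|^\gamma)<\infty$ for all $t>0$ and $0<\gamma<1$.

Below, $\theta=2\pi d/N$.

**Example 2** (equal three-point laws). Take $k=3$, $N=1000$ and $D\sim w$. Put

$$a=\tfrac13\cos(10\theta)\cos\theta,\qquad b=\tfrac13\cos(100\theta)\cos(\theta+\varphi),$$

$$c=\tfrac1{18}\cos(10\theta)\cos(100\theta)\cos(2\theta+\varphi).$$

For $x,y\in\{-1,1\}$, let

$$P(X=x,Y=y\mid D=d)=\tfrac14(1+xa+yb+xyc).$$

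Set $Z=D$, or $Z=D+\xi$ with $\xi$ independent and uniform on $[0,1)$. The response $Y^0$ corresponds to $\varphi=\pi/2$, and $Y^1$ to $\varphi=0$.

**Example 3** (equal $k$-point laws). Take $N=k^2+1$ and $0<\delta<1$. Let $X$ and $S$ be independent fair signs. Given $(X,S)=(x,s)$, let $D_1,D_2,\dots$ be independent, where $D_j$ has mass function $w(d)f_j(d;x,s)$ with

$$f_j(d;x,s)=1-\frac{\lambda_j(x)}2(\cos\theta+s\cos k\theta),\qquad \lambda_j(1)=1,\quad\lambda_j(-1)=1-\frac\delta j. \tag{4}$$

Define

$$Z=\sum_{j\ge1}D_jN^{-j^2},\qquad Y^0=XI(S=1),\qquad Y^1=XI(S=-1).$$

The value of $X$ perturbs the law of the $j$-th digit by about $\delta/j$. When $S=1$, the perturbation creates a residue that is otherwise impossible, and $\sum_j1/j=\infty$ lets $Z$ reveal $X$. When $S=-1$, all residues are possible, and $\sum_j1/j^2<\infty$ keeps $X$ almost hidden. Yet the differences of $k$ observations cannot detect a simultaneous reversal of their signs $S$.

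## 5. Conclusion

No choice of translation-invariant kernels makes pKCMD a characterization of partial conditional mean independence. The obstruction applies to every measure of order two, whatever adjustment replaces the projection. Order three is necessary and sufficient under an exponential moment, and order four for a discrete control or one with a bounded density. No finite order suffices in general. We have not determined the least order on the class of all absolutely continuous controls, where the density may be unbounded.

## Appendix

### Appendix A1. The Band-Limited Weight and Equation (3)

**Proof of Lemma 2.** We use the classical product of [18]. Let $a_j=a/\{j\log^2(j+1)\}$, with $a>0$ so small that $\sum_ja_j<\pi/(kN)$. Put

$$w(z)=C\prod_{j\ge1}\Big(\frac{\sin a_jz}{a_jz}\Big)^2,$$

where $C$ makes $\sum_{d\in\mathbb Z}w(d)=1$. Every factor is at most one. For each $\beta<1$ and all large $|z|$, at least $|z|^\beta$ indices satisfy $a_j|z|\ge2$, and their factors are at most $1/4$. This proves the moment assertion.

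The function $w/C$ is the characteristic function of a sum of independent uniform variables, bounded in absolute value by $2\sum_ja_j$. Hence $V(z)=\prod_{i\le l}w(z+t_i)$ is the Fourier transform of a finite complex measure compactly supported in $(-2\pi/N,2\pi/N)$. Since $V$ decays faster than any power, this measure has a smooth density $\rho$. Its Fourier series gives

$$\sum_dV(d)e^{-idu}=2\pi\rho(u),\qquad |u|\le\pi.$$

The right side vanishes at the nonzero multiples of $2\pi/N$. Expanding $F$ in the characters modulo $N$ gives (3). □

### Appendix A2. Proofs of the Main Results

**Proof of Theorem 1.** We use Example 3. The functions in (4) lie in $[0,2]$ and have average one. By (3) with $l=1$, each $wf_j$ is a mass function, and

$$P(D_j\equiv0\bmod N\mid X=x,S=s)=f_j(0;x,s)/N. \tag{5}$$

*Step 1: Tails.* Since $\sup_jE|D_j|<\infty$, the series for $Z$ converges absolutely almost surely. Fix $0<\gamma<1$ and let $t=\sum_jN^{-\gamma j^2}$. Subadditivity of $u\mapsto u^\gamma$ and Jensen's inequality give

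$$Ee^{|Z|^\gamma}\le\sup_jEe^{t|D_j|^\gamma}\le2\sum_dw(d)e^{t|d|^\gamma}<\infty.$$

This proves c).

*Step 2: Equality of the laws.* Condition on $(X_i,S_i)=(x_i,s_i)$ for $i\le k$, and let $D_{ij}$ be the $j$-th digit of $Z_i$. By (3), with $t_1=0$, the conditional probability that $D_{ij}-D_{1j}=t_i$ for all $i\le k$ is

$$\Big\{\operatorname{av}\prod_{i=1}^kf_j(\cdot+t_i;x_i,s_i)\Big\}\sum_d\prod_{i=1}^kw(d+t_i). \tag{6}$$

Expand the first product in complex exponentials. Each factor contributes a frequency in $\{0,\pm1,\pm k\}$. A term therefore has frequency $u+kv$, where $u$ and $v$ are the signed counts of the frequencies $\pm1$ and $\pm k$, and $|u|+|v|\le k$.

As $|u+kv|\le k^2<N$, the term survives averaging only if $u+kv=0$. If $v\ne0$, this would give $|u|+|v|\ge k+1$. Thus $v=0$, and every surviving term contains an even number of the factors $s_i$. It follows that (6) is unchanged when all the $s_i$ are reversed.

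The digits are conditionally independent over $j$, and $Z_i-Z_1=\sum_j(D_{ij}-D_{1j})N^{-j^2}$. Since the $S_i$ are fair signs independent of the $X_i$,

$$(X_i,S_i,Z_i-Z_1)_{i\le k}\overset d=(X_i,-S_i,Z_i-Z_1)_{i\le k}.$$

Reversing $S$ exchanges $Y^0$ and $Y^1$, which proves b).

*Step 3: The function $g$.* We have

$$N^{j^2}Z=\sum_{l<j}D_lN^{j^2-l^2}+D_j+r_j,\qquad E|r_j|=O(N^{-2j}),$$

and the first sum is an integer multiple of $N$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $|r_j|<1/2$ for all large $j$. Define

$$\mathcal I(z)=\{j\ge1:\lfloor N^{j^2}z+1/2\rfloor\equiv0\bmod N\}.$$

Then $\mathcal I(z+1)=\mathcal I(z)$, and $\mathcal I(Z)$ almost surely differs from $\{j:D_j\equiv0\bmod N\}$ by a finite set.

Given $(X,S)$, the events in (5) are independent. The second Borel-Cantelli lemma and the strong law give three cases, each holding almost surely.

- If $S=1$ and $X=1$, their probabilities are zero, so $\mathcal I(Z)$ is finite.
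- If $S=1$ and $X=-1$, their probabilities are $\delta/(Nj)$, so $\mathcal I(Z)$ is infinite with asymptotic density zero.
- If $S=-1$, their probabilities are $1/N$, so $\mathcal I(Z)$ has asymptotic density $1/N$.

Let $g(z)=1$ if $\mathcal I(z)$ is finite, $g(z)=-1$ if it is infinite with density zero, and $g(z)=0$ otherwise. This is a Borel function of period one. Almost surely $g(Z)=Y^0$, and hence $X-g(Z)=Y^1$. In particular, $Y^0$ satisfies $H_0$.

*Step 4: The size of the alternative.* Put $f(d)=1-\frac12\cos\theta+\frac12\cos k\theta$. It equals one when $d\equiv0\bmod N$, and is at least $(1-\cos\theta)/2>0$ otherwise. Thus $c_0=\min f\in(0,1]$.

Given $S=-1$, the $j$-th digit has mass function $wf$ if $X=1$, and $w\{f+(\delta/j)(1-f)\}$ if $X=-1$. Since $|1-f|\le1$, the chi-square divergence of the second from the first is at most $\delta^2/(c_0j^2)$.

Let $\mu_x$ be the law of $Z$ given $S=-1$ and $X=x$. Kullback-Leibler divergence is bounded by chi-square divergence, adds over independent coordinates, and does not increase under measurable maps. Pinsker's inequality therefore gives

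$$\mathrm{TV}(\mu_1,\mu_{-1})\le\Big(\frac12\sum_j\frac{\delta^2}{c_0j^2}\Big)^{1/2}\le\frac\delta{\sqrt{c_0}}.$$

By Step 3, $S$ is a function of $Z$. Hence

$$E\{E(Y^1\mid Z)^2\}\le E|E(Y^1\mid Z)|=\tfrac12\mathrm{TV}(\mu_1,\mu_{-1}).$$

Finally, $Y^1$ is a function of $W$ with mean zero and variance $1/2$. Thus $R(Y^1\mid X;Z)\ge1-\delta/\sqrt{c_0}$. Taking $\delta=\epsilon\sqrt{c_0}$ proves a). □

**Proof of Theorem 2 a).** *Order two is insufficient.* Consider Example 1, which embeds in any nonzero Hilbert spaces. Reversing $S$ shows that $(Y^1,A)$ has the law of $(Y^0,-A)$. The difference of two independent copies of $G$ is symmetric and independent of these variables. Therefore

$$(Y^1_1,Y^1_2,W_1-W_2)\overset d=(Y^0_1,Y^0_2,-(W_1-W_2)),$$

and the two-point laws agree.

Since $B_1+m+1\ge m>|B_2+\dots+B_m|$, the sign of $Z$ is $S$. On $\{S=-1\}$ we have $Y^0=0$. On $\{S=1\}$, $W$ is a symmetric function of $J_1,\dots,J_m$, so

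$$E(B_1\mid W)=(Z-m-1)/m.$$

Thus $Y^0$ satisfies $H_0$.

Now condition on $S=-1$. Then $Z+m+1=-B_1+B_2+\dots+B_m$, so $E(B_1\mid Z)$ has second moment $1/m$. Also $X=\sum_je_j(m+1)^j$, where

$$e_j=\#\{i\ge2:J_i=j\}-I(J_1=j)\in\{-1,0,\dots,m-1\}.$$

These possible digits are distinct modulo $m+1$, so $X$ determines every $e_j$. With probability at least $1-(m-1)/(2m^2)$, $J_1$ differs from all the other $J_i$. This is exactly the event that some digit equals $-1$, and on it $X$ determines $B_1$. As $Y^1$ has mean zero and variance $1/2=P(S=-1)$,

$$R(Y^1\mid X;Z)\ge1-\frac{m-1}{2m^2}-\frac1m\ge1-\frac2m.$$

*Order three is sufficient.* We show that, within the class, the three-point law determines the law of $(Y,W)$ up to a translation and a change of sign of $W$. Both operations preserve the numerator of (1), which is then the required measure.

Let $(Y,W)$ and $(\tilde Y,\tilde W)$ have the same three-point law, and center $W$ and $\tilde W$. For bounded measurable real $g$, put

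$$F_g(u)=E\{g(Y)e^{i\langle u,W\rangle}\},\qquad F=F_1,\qquad B(u,v)=F(u)F(v)F(-u-v),$$

and define their counterparts with tildes. By the exponential moment, these functions and their conjugates are real-analytic on every affine line. If a product of two functions with this property vanishes identically, then one factor does. Otherwise, restriction to a line containing a nonzero point of each gives a contradiction.

The three-point law determines

$$\operatorname{Re}\{F_g(u)F_h(v)F_l(-u-v)\} \tag{7}$$

for all bounded measurable real $g,h,l$. Taking $v=0$ and $h=1$, it also determines $|F_g|$ and $\operatorname{Re}(F_g\overline F)$.

Thus $B$ and $\tilde B$ have the same modulus and real part, so $(\tilde B-B)(\tilde B-\overline B)\equiv0$. Replacing $\tilde W$ by $-\tilde W$ if necessary, we may assume $\tilde B=B$. Fix $u$ and put $\chi(t)=\tilde F(tu)/F(tu)$ for small real $t$. Then $|\chi|=1$ and $\chi(s+t)=\chi(s)\chi(t)$. Centering gives $\chi'(0)=0$, so $\chi=1$ near zero. By analyticity, $\tilde F=F$.

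Next put $H_g=F_g\overline F$ and $\tilde H_g=\tilde F_g\overline F$. These also have the same modulus and real part. Hence, for each $g$, either $\tilde H_g=H_g$ or $\tilde H_g=\overline{H_g}$ identically. Each identity defines a linear subspace of functions $g$. A vector space is not a union of two proper subspaces, so one identity holds for all $g$.

If it is the first, then $\tilde F_g=F_g$ for all $g$, and the laws agree. If it is the second, take $h=l=1$ in (7), multiply by $|F(u)|^2$, and compare the two laws. This gives

$$\operatorname{Im}H_g(u)\,\operatorname{Im}B(u,v)\equiv0.$$

Either every $H_g$ is real, which returns us to the first case, or $B$ is real. In the latter case, the argument with $\chi$, applied to $W$ and $-W$, shows that $F$ is real. Then $\tilde F_g=\overline{F_g}$ for all $g$, so $(\tilde Y,\tilde W)$ has the law of $(Y,-W)$. □

**Proof of Theorem 2 b).** *Order three is insufficient.* In Example 2, the conditional probabilities are positive and the design does not depend on $\varphi$. In both versions, $D=\lfloor Z\rfloor$, and

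$$\operatorname{cov}(X,Y\mid Z)=c-ab=-\tfrac1{18}\cos(10\theta)\cos(100\theta)\cos\varphi,$$

evaluated at $d=D$. For $\varphi=\pi/2$, this vanishes and the conditional mass function factorizes, so $H_0$ holds. For $\varphi=0$, it is nonzero on $\{D\equiv0\bmod N\}$, which has probability $1/N$. Hence $H_0$ fails.

By (3), it remains to show that the average of a product of three translates of functions from $\{1,a,b,c\}$ does not depend on $\varphi$. Such a product has frequencies $j_0+10j_1+100j_2$, with $|j_0|\le6$ and $|j_1|,|j_2|\le3$. A frequency is divisible by $1000$ only if $j_0=j_1=j_2=0$. We may therefore average as if $\theta$, $10\theta$ and $100\theta$ were independent uniform angles.

A nonzero average requires an even number of factors involving $10\theta$, and an even number involving $100\theta$. Up to order, the possible products are

$$111,\qquad 1aa,\qquad 1bb,\qquad 1cc,\qquad abc.$$

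In the first four, $\varphi$ is absent or is removed by shifting $\theta$. In the last, for arbitrary shifts $u_1,u_2,u_3$,

$$\frac1{2\pi}\int_0^{2\pi}\cos(\theta+u_1)\cos(\theta+\varphi+u_2)\cos(2\theta+\varphi+u_3)\,d\theta=\tfrac14\cos(u_1+u_2-u_3).$$

Thus the three-point laws agree for $Z=D$. Adding the independent variable $\xi$ preserves this equality and gives a density bounded by one. For $q>1$, append independent uniform coordinates to $Z$.

*Order four is sufficient.* Let $f$ be the bounded density of $Z$, and let $\phi_h$ be the $N(0,h^2I_q)$ density. Let $K_W$ be a Gaussian kernel with feature map $\Phi$, and put

$$\Psi(z)=E\{\Phi(W)\mid Z=z\},\qquad U=Y-E(Y\mid Z).$$

In the Hilbert tensor product, define

$$\begin{aligned}M_h&=E\{(Y_1-Y_2)\otimes\Phi(W_1)\,\phi_h(Z_1-Z_2)\}\\&=E\{Y\otimes\Phi(W)\,(\phi_h*f)(Z)\}-E\{Y\otimes(\phi_h*(f\Psi))(Z)\}.\end{aligned}$$

Both convolutions are bounded in norm by $\sup f$. As $h\to0$, they converge in Lebesgue $L^1$ to $f$ and $f\Psi$, and hence in probability when evaluated at $Z$. Dominated convergence gives

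$$M_h\to E[f(Z)\,Y\otimes\{\Phi(W)-\Psi(Z)\}]=E\{f(Z)\,U\otimes\Phi(W)\}.$$

Since $E\{f(Z)U\}=0$, taking squared norms yields

$$\lim_{h\to0}E\big[\langle Y_1-Y_2,Y_3-Y_4\rangle K_W(W_1,W_3)\,\phi_h(Z_1-Z_2)\,\phi_h(Z_3-Z_4)\big]=\mathrm{KCMD}(f(Z)U\mid W).$$

The left side is of order four. Since $f(Z)>0$ almost surely, Lemma 1 shows that the right side vanishes exactly under $H_0$. For discrete $Z$, let $f$ be the mass function and replace $\phi_h(z)$ by $I(z=0)$. The same identity then holds without a limit. □

**Proof of Theorem 3.** The variable $X$ is independent of $(Y^0,Z)$, so $Y^0$ satisfies $H_0$. Both responses have mean zero. The formula for $R$ follows from $E(Y^1\mid Z)=g(Z)$ and $E(Y^1)^2=Eg^2(Z)\,EL^2(X)$.

The pairs $(Y^0,Z)$ and $(Y^1,Z)$ have the same law, so the subtracted term in (2) is the same for both. Let $\nu(dx,dz)=g(z)P_W(dx,dz)$, and let $\nu_\pm$ be its translates by $(\pm h,0)$. For a finite signed measure $\mu$, write $Q(\mu)=\iint K_W\,d\mu\,d\mu$. By the definition of $L$,

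$$\mathrm{KCMD}(Y^0\mid W)=Q(\nu),\qquad \mathrm{KCMD}(Y^1\mid W)=Q\big((\nu_++\nu_-)/2\big).$$

Translation invariance gives $Q(\nu_\pm)=Q(\nu)$. By the parallelogram identity,

$$\mathrm{pKCMD}(Y^0\mid X;Z)-\mathrm{pKCMD}(Y^1\mid X;Z)=\tfrac14Q(\nu_+-\nu_-).$$

The measure $\nu_+-\nu_-$ has total mass zero. It is nonzero, since otherwise the nonzero finite measure $|\nu|$ would be invariant under translation by $(2h,0)$. It is therefore a positive multiple of a difference of distinct probability measures. As $K_W$ is characteristic, $Q(\nu_+-\nu_-)>0$. □

**Proof of Theorem 4.** Index the laws in the statement by $m(z)=E(Y\mid Z=z)$, an element of the unit ball of $L^\infty[0,1]$. Then $H_0$ holds when $|m|=1$ almost everywhere, and $R\ge1-\|m\|_\infty^2$ when $\|m\|_\infty<1$.

Since $P(Y=y\mid Z)=\{1+ym(Z)\}/2$, the map $T(m)=(Eh_1,\dots,Eh_r)$ extends to a polynomial map on $L^\infty$. It is weak-star sequentially continuous on the unit ball, because tensor powers of a bounded weak-star convergent sequence converge weak-star.

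We use the following facts from [19]. The Zariski closure of the image of a real polynomial map is irreducible, with dimension equal to the generic rank of the map. A proper algebraic subset of an irreducible algebraic set has smaller dimension. Outside a proper algebraic subset, an irreducible algebraic set of dimension $s$ is locally a smooth $s$-dimensional manifold.

Choose a finite-dimensional subspace $\mathcal E\subset L^\infty$ for which the Zariski closure $\mathcal V$ of $T(\mathcal E)$ has the largest possible dimension $s$. Enlarging $\mathcal E$ cannot enlarge $\mathcal V$, so $T(L^\infty)\subset\mathcal V$. If $s=0$, then $T$ is constant and we are done.

Otherwise, choose $m_1\in\mathcal E$ with $\|m_1\|_\infty^2<\epsilon$, such that $T|_{\mathcal E}$ has rank $s$ at $m_1$ and $\mathcal V$ is an $s$-dimensional manifold near $T(m_1)$. Only a proper algebraic subset of $\mathcal E$ has to be avoided. By the inverse function theorem, there is an $s$-dimensional open ball $\mathcal B\subset\mathcal E$, centered at $m_1$ and contained in the unit ball, that $T$ maps homeomorphically onto an open subset of $\mathcal V$. Let $\mathcal B'$ be the concentric closed ball of half the radius.

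Divide $[0,1]$ into $l$ equal intervals. On each, let $\sigma_l(m)$ equal $1$ on an initial segment and $-1$ on the rest, with the same integral as $m$. The map $\sigma_l$ is continuous from $\mathcal B'$ to $L^1$. If $m^{(l)}\to m$ in $\mathcal B'$, then $\sigma_l(m^{(l)})\to m$ weak-star. By compactness, $T\circ\sigma_l\to T$ uniformly on $\mathcal B'$.

Since $T\circ\sigma_l$ takes values in $\mathcal V$, the map $\Gamma_l=(T|_{\mathcal B})^{-1}\circ T\circ\sigma_l$ is defined and continuous on $\mathcal B'$ for large $l$. It converges uniformly to the identity. Thus, for large $l$, $m\mapsto m_1+m-\Gamma_l(m)$ maps $\mathcal B'$ into itself. At a fixed point $m$, given by Brouwer's theorem, we have $T(\sigma_l(m))=T(m_1)$. The laws indexed by $\sigma_l(m)$ and $m_1$ are the required null and alternative. □

**Proof of Corollary 1.** A shift-invariant function of at most $k$ observations is a function of the variables in Theorem 1 b). This gives a). Each term of $T_n$, and each product of two terms, is such a function. Taking expectations gives b). □

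**Proof of Corollary 2.** Each of the four U-statistics has a kernel bounded by $C(1+\sum_{i\le4}Y_i^2)$. By the strong law for U-statistics, the observed statistic converges to $\mathrm{pKCMD}(Y^1\mid X;Z)$.

For a permuted sample, multiply each kernel by $I(\max_{i\le4}|Y_i|\le M)$. The responses are not permuted, so the resulting $L^1$ error tends to zero as $M\to\infty$, uniformly in $n$.

For eight fixed distinct indices, their images under the permutation avoid all eight with probability $1-O(1/n)$. On that event, the corresponding permuted observations are independent copies of $(X,Y^0,Z)$. Overlapping pairs of quadruples form a fraction $O(1/n)$ of all pairs. Hence each truncated U-statistic has variance tending to zero, and mean tending to its value under the law of $(X,Y^0,Z)$.

Letting $M\to\infty$, each permuted statistic converges in probability to $\mathrm{pKCMD}(Y^0\mid X;Z)$. By Theorem 3, all the permuted values exceed the observed one with probability tending to one. □
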